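# SHARP DIMENSION THRESHOLDS FOR VANISHING RELATIVE ERROR AT BOUNDED COST IN MULTIVARIATE STUDENT-t TAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when a joint tail probability of the $d$-dimensional student-$t$ distribution with $\nu$ degrees of freedom can be estimated with vanishing relative error at bounded expected cost. Estimators may use exact real arithmetic, exact equation solving and optimization, exponentials, arctangents, and the classical univariate distribution functions with fixed shape parameters. In this model the largest feasible dimension is 2 for noninteger $\nu$, 3 for even $\nu$, and 4 for odd $\nu$. In higher dimensions every such estimator fails, for every scale matrix and almost every tail direction. For irrational $\nu$, even arbitrary analytic functions of $d-2$ variables on compact boxes do not help, whereas functions of $d-1$ variables suffice on any compact set of directions.

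## 1 INTRODUCTION

Let $\mathbf Y\sim\mathbf t_\nu(\mathbf 0,\Sigma)$ be a student-$t$ vector in $\mathbb R^d$, where $d\ge2$, $\nu>0$, and $\Sigma$ is positive definite. We consider the tail probability
$$\ell=\ell(\gamma)=\mathbb P(\mathbf Y\ge\gamma\mathbf l),\qquad\gamma\uparrow\infty,\tag{1}$$
in a direction $\mathbf l\in\mathscr L=\{\mathbf l:\max_i l_i>0\}$. An estimator $\widehat\ell$ has *bounded relative error* if $\mathbb E(\widehat\ell/\ell-1)^2$ stays bounded, and *vanishing relative error* (VRE) if this quantity tends to zero (L'Ecuyer et al. 2010). The distinction is meaningful only when cost is controlled, since averaging more and more unbiased replications turns the first property into the second.

For the normal distribution, minimax tilting has VRE in every dimension when $\mathbf l=\Sigma\mathbf l^*$ with $\mathbf l^*>\mathbf 0$ (Botev 2017, Theorem 4.2). Botev and L'Ecuyer (2015) extended the method to the student-$t$ law, building on separation of variables (Genz and Bretz 2009). They conjectured bounded relative error in these directions, and asked whether VRE could be established in a suitable tail regime. Botev and Chen (2022) proved bounded relative error under certain conditions and obtained the asymptotics of (1). For a related result on $t$ copulas, see arXiv:2504.03242. We know of no lower bound that applies to general estimators.

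This article shows that, in regime (1), bounded relative error cannot be upgraded to VRE except in very low dimension. Define
$$d^*(\nu)=\begin{cases}2,&\nu\text{ not an integer},\\ 3,&\nu\text{ even},\\ 4,&\nu\text{ odd}.\end{cases}\tag{2}$$
Among estimators of bounded expected cost built from classical functions, VRE is attainable when $d\le d^*(\nu)$, and fails in almost every direction when $d>d^*(\nu)$. The lower bound assumes neither importance sampling nor unbiasedness. For irrational $\nu$ we also find exactly how many arguments a new special function needs in order to remove the obstruction.

The idea is that an estimator with VRE and bounded cost contains a finite formula for $\lim\gamma^\nu\ell(\gamma)$. This formula may involve implicit equations, optimization and limits. To show that none exists, we construct a derivation that annihilates the formula but not the limit.

Several ingredients have precedents. Closed forms for bivariate student probabilities with integer $\nu$ are due to Dunnett and Sobel (1954), and the appearance of dilogarithms in volumes of spherical tetrahedra is classical (Coxeter 1935). Galois theory gives obstructions to explicit formulas of various kinds; see Khovanskii (2019). The use of derivations to prove nondefinability follows Ax (1971), Bianconi (1997) and Wilkie (2008). Our use of a Lie algebra of symmetries is in the spirit of Casale (2009).

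Section 2 defines the model of computation. Section 3 states the two theorems, reduces the lower bounds to a statement about formulas, and gives the matching estimator. Section 4 applies the results to existing methods. The appendices prove the statement about formulas.

## 2 ESTIMATORS AS PROGRAMS

### 2.1 Special Functions

A set or function is *definable* from a collection of functions if it is described by a finite formula using those functions, real constants, $+$, $\times$, $<$, logical connectives, and quantifiers over $\mathbb R$. Thus inverses, derivatives, limits and solutions of finite-dimensional minimax problems are definable from their data.

The resulting structure is *o-minimal* if each definable subset of $\mathbb R$ is a finite union of points and intervals. We use the following consequences (van den Dries 1998):

- Definable functions of one variable have limits in $[-\infty,\infty]$.
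- Definable sets with empty interior have measure zero.
- The finite sets in a definable family have bounded size.
- Definable selections exist, and definable functions on open sets are $C^1$ on dense open subsets.

Call a function *tame* if it is definable in the structure $\mathbb R_{\mathcal G}$ of van den Dries and Speissegger (2000). This structure contains all analytic functions restricted to compact boxes, and the Borel sums of series summable in the positive direction. It is o-minimal and polynomially bounded, and it remains o-minimal when $\exp$ is added.

A *special function* is the restriction to a compact box of a tame $C^\infty$ function defined near that box. A *library* $\mathscr F$ is a finite set of special functions. A function is *$\mathscr F$-definable* if it is definable from $\mathscr F$ and the unrestricted exponential. The library is

- *$k$-ary* if each member has at most $k$ arguments;
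- *classical* if each member has one argument and solves an equation $a(t)f'+b(t)f=c(t)$, where $a\not\equiv0$, $b$ and $c$ are real polynomials.

Classical libraries define $\arctan$. They also define the incomplete gamma and beta functions with fixed shape parameters, on their whole domains. Indeed,
$$\int_0^t s^{a-1}e^{-s}ds=t^ae^{-t}f_1(t),\qquad \int_0^t s^{a-1}(1-s)^{b-1}ds=t^a(1-t)^bf_2(t),$$
where $f_1$ is entire, $f_2$ is analytic near $[0,\frac12]$, and both solve equations of the required form. Symmetry gives the beta function on $[\frac12,1]$. The gamma tail is
$$\int_y^\infty s^ae^{-s}ds=y^ae^{-y}f_3(y^{-1/2}),\qquad f_3(t)=\int_0^\infty e^{-s}(1+t^2s)^a\,ds,$$
where $f_3$ is a Borel sum in $t^2$ and solves $\frac12t^3f_3'+(1-at^2)f_3=1$. Hence the normal, $\chi$ and student distribution functions are available, together with their inverses.

### 2.2 Programs

A *program* over $\mathscr F$ is a finite flow chart with real registers. One step evaluates an $\mathscr F$-definable function of the registers, draws an independent uniform variate, or branches on a sign. We write $\widehat\ell$ for the output and $\tau$ for the number of steps.

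The inputs are $\gamma$, $\mathbf l$, and a real *advice* vector $\theta$ of fixed length. The advice may depend arbitrarily on $(\nu,\Sigma)$, so precomputation from these parameters is free. The program has *bounded cost* in direction $\mathbf l$ if $\limsup_{\gamma\uparrow\infty}\mathbb E\tau<\infty$. We call a program classical or $k$-ary if its library is.

### 2.3 The Tail Constant

Rescaling the student density gives
$$\ell(\gamma)=\gamma^{-\nu}\int_{\mathbf y\ge\mathbf l}w_\gamma(\mathbf y)\,d\mathbf y,\qquad w_\gamma(\mathbf y)=c_0\left(\mathbf y^\top\Sigma^{-1}\mathbf y+\nu/\gamma^2\right)^{-(\nu+d)/2},$$
where $c_0>0$ depends only on $(\nu,\Sigma)$. By monotone convergence,
$$\gamma^\nu\ell(\gamma)\to A(\mathbf l)=\int_{\mathbf y\ge\mathbf l}w_\infty(\mathbf y)\,d\mathbf y\in(0,\infty).\tag{3}$$
After shifting the region to $\mathbf y\ge\mathbf 0$, the integral converges uniformly under small complex perturbations of $\mathbf l$. Thus $A$ is analytic on $\mathscr L$. It is homogeneous of degree $-\nu$, so
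$$A(\mathbf l)=-\frac1\nu\sum_i l_i\,\partial_iA(\mathbf l).\tag{4}$$

For independent $\mathbf W\sim\mathsf N(\mathbf 0,\Omega)$ in $\mathbb R^m$ and $R\sim\chi_\mu$, with $\Omega$ positive definite, put
$$H(\mathbf x;\mu,\Omega)=\mathbb P(\mathbf W/R\ge\mathbf x).$$
This student survival function is likewise analytic in $\mathbf x$. Completing the square in (3) shows that, for $l_i\neq0$,
$$-\partial_iA(\mathbf l)=c_i|l_i|^{-\nu-1}H\!\left(\frac{\mathbf l_{-i}-l_i\mathbf b_i}{|l_i|};\ \nu+1,\ \Omega_i\right).\tag{5}$$
Here $m=d-1$, $\mathbf b_i=\Sigma_{-i,i}/\Sigma_{ii}$, $\Omega_i=\Sigma_{-i,-i}/\Sigma_{ii}-\mathbf b_i\mathbf b_i^\top$, and $c_i>0$ depends only on $(\nu,\Sigma)$.

## 3 THE LIMITS OF VANISHING RELATIVE ERROR

### 3.1 The Two Thresholds

Our lower bounds establish the property
$$\lim_{\varepsilon\downarrow0}\ \limsup_{\gamma\uparrow\infty}\ \mathbb P\left(\tau\le N,\ |\widehat\ell/\ell-1|\le\varepsilon\right)=0.\tag{6}$$
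In words, no fixed positive fraction of the runs is both short and asymptotically exact, even along a subsequence of thresholds.

This is stronger than the failure of VRE. If (6) holds and $\mathbb E\tau\le N/2$ for large $\gamma$, then $\mathbb P(\tau\le N)\ge1/2$. For a small enough $\varepsilon>0$, it follows that
$$\liminf_{\gamma\uparrow\infty}\mathbb E(\widehat\ell/\ell-1)^2\ge\varepsilon^2/4.$$

**Theorem 3.1 (Classical Functions).** *Fix $\nu>0$.*

*(a) If $d\le d^*(\nu)$, there is a classical program with bounded $\tau$ that, for all $\Sigma$ and $\mathbf l\in\mathscr L$, is unbiased and satisfies $|\widehat\ell/\ell-1|=O(\gamma^{-2})$ with a nonrandom constant.*

*(b) If $d>d^*(\nu)$, then for every classical program, every $\Sigma$ and every advice vector, (6) holds for all $N$ and almost every $\mathbf l\in\mathscr L$. In particular, the directions in which the program has both bounded cost and VRE form a null set.*

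**Theorem 3.2 (Arbitrary Special Functions).**

*(a) For every $\nu$, $\Sigma$ and compact subset of $\mathscr L$, there is a $(d-1)$-ary program with bounded $\tau$ that is unbiased and satisfies $|\widehat\ell/\ell-1|=O(\gamma^{-2})$ on that subset.*

*(b) Let $1\le k\le d-2$. For every $k$-ary program and every $N$, there is a finite set of rational numbers such that, for all $\nu$ outside this set, all $\Sigma$ and all advice vectors, (6) holds for almost every $\mathbf l\in\mathscr L$.*

Thus, for irrational $\nu$, VRE at bounded cost on a set of directions of positive measure requires special functions of $d-1$ variables, and this number suffices. The words "almost every" cannot be removed, because the advice may contain $A(\mathbf l)$ for finitely many chosen directions.

### 3.2 From an Accurate Estimator to a Formula

The lower bounds rest on the following result, which is proved in the appendices.

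**Proposition 3.3 (Absence of Formulas).**

*(a) Let $\mathscr F$ be classical. Suppose that $m\ge2$ and $\mu$ is not an integer, or $m\ge3$ and $\mu$ is odd, or $m\ge4$ and $\mu$ is even. Then $H(\cdot;\mu,\Omega)$ agrees with no $\mathscr F$-definable function on any nonempty open set.*

*(b) Let $\mathscr F$ be $k$-ary with $1\le k<m$, and let $G(\eta,\mathbf x)$ be $\mathscr F$-definable. Consider the values $\mu>0$ for which $G(\eta,\cdot)=H(\cdot;\mu,\Omega)$ on some nonempty open set, for some $\eta$ and $\Omega$. These values form a finite set of rationals.*

*Proof of Theorems 3.1(b) and 3.2(b).* Fix the program and $N$. Let $F(\theta,\mathbf l,\gamma,\mathbf u)$ be the output when the uniform variates are read from $\mathbf u\in(0,1)^N$, with $F=0$ if $\tau>N$. There are finitely many paths of length at most $N$, so $F$ is $\mathscr F$-definable. By o-minimality,
$$\Lambda(\nu,\theta,\mathbf l,\mathbf u)=\lim_{\gamma\uparrow\infty}\gamma^\nu F(\theta,\mathbf l,\gamma,\mathbf u)$$
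exists in $[-\infty,\infty]$ for every $\mathbf u$, and it is $\mathscr F$-definable.

Let $\mathbf U$ be uniform on $(0,1)^N$. For $\varepsilon<1$, (3) and the reverse Fatou lemma bound the $\limsup$ in (6) by
$$\mathbb P\left(|\Lambda(\nu,\theta,\mathbf l,\mathbf U)/A(\mathbf l)-1|\le\varepsilon\right).$$
Therefore, if (6) fails, $A(\mathbf l)$ is an atom of the distribution of $\Lambda(\nu,\theta,\mathbf l,\mathbf U)$.

A real number $y$ is an atom exactly when $\{\mathbf u:\Lambda=y\}$ has nonempty interior. This is a definable condition. The set of atoms is countable and definable, hence finite, and its size has a bound $r$ independent of $(\nu,\theta,\mathbf l)$. Let $G_j(\nu,\theta,\mathbf l)$ be the $j$th smallest real atom, or zero if there are fewer than $j$. Each $G_j$ is $\mathscr F$-definable, and (6) holds outside
$$\bigcup_{j\le r}\{\mathbf l:A(\mathbf l)=G_j(\nu,\theta,\mathbf l)\}.$$

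Suppose this union has positive measure. Then one of its members has positive measure in a compact box on which some $l_i$ is positive. On this box $A$ is tame, so that member contains an open set.

Differentiate $A=G_j$ there with respect to $l_i$, and then fix $l_i$. By (5), $H(\mathbf x;\nu+1,\Omega_i)$ agrees on an open set with
$$s\,\partial_{l_i}G_j(\nu,\theta,\mathbf l)\quad\text{evaluated at }\mathbf l_{-i}=l_i(\mathbf x+\mathbf b),$$
for suitable $s$ and $\mathbf b$. Set the derivative to zero wherever it does not exist. These functions of $\mathbf x$ form a single $\mathscr F$-definable family, with parameter $\eta=(i,j,s,\mathbf b,l_i,\nu,\theta)$, and the family depends only on the program and $N$. Both assertions now follow from Proposition 3.3 with $m=d-1$ and $\mu=\nu+1$. ∎

### 3.3 An Estimator That Attains the Thresholds

When $A$ is available, it serves as a control variate. Let $g(\mathbf y)\propto(1+\|\mathbf y-\mathbf l\|^2)^{-(d+1)/2}$ be the folded Cauchy density on $\{\mathbf y\ge\mathbf l\}$.

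**Algorithm 1: Estimating $\ell$ from the tail constant.**

1. Simulate independent standard normals $Z_0,\dots,Z_d$.
2. Set $\mathbf V\leftarrow\mathbf l+(|Z_1|,\dots,|Z_d|)^\top/|Z_0|$.
3. Return $\widehat\ell=\gamma^{-\nu}\left[A(\mathbf l)+\dfrac{w_\gamma(\mathbf V)-w_\infty(\mathbf V)}{g(\mathbf V)}\right]$.

*Proof of Theorems 3.1(a) and 3.2(a).* Since $\mathbf V\sim g$, the output is unbiased. The region $\{\mathbf y\ge\mathbf l\}$ is bounded away from the origin, so on it the mean value theorem gives
$$|w_\gamma(\mathbf y)-w_\infty(\mathbf y)|\le\text{const}\cdot\gamma^{-2}(1+\|\mathbf y\|)^{-\nu-d-2}\le\text{const}\cdot\gamma^{-2}g(\mathbf y).$$
Hence $|\widehat\ell/\ell-1|=O(\gamma^{-2})$. It remains to define $A$ from an appropriate library.

For Theorem 3.2(a), write $A(\mathbf l)=l_i^{-\nu}A(\mathbf l/l_i)$, where $l_i$ is the largest coordinate. On a compact set of directions this uses $d$ analytic functions of $d-1$ variables, each on a compact box.

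For Theorem 3.1(a) with $d=2$, formulas (4) and (5) express $A$ through the univariate student distribution function.

For the remaining cases, we claim that $H$ is definable from $\arctan$, jointly in $(\mathbf x,\Omega)$, when $\mu$ is even and $m\le3$. Given $\mathbf W$, the set $\{r>0:\mathbf W\ge r\mathbf x\}$ is either empty or an interval whose endpoints are among $0$, $\infty$ and the ratios $W_i/x_i$. The possible cases divide $\mathbb R^m$ into polyhedral cones. For even $\mu$, the probability $\mathbb P(R>r)$ is $e^{-r^2/2}$ times a polynomial in $r^2$. Thus $H$ is a finite sum of Gaussian moments of even degree over polyhedral cones.

These moments are obtained by differentiating $\int_{\text{cone}}e^{-\mathbf w^\top P\mathbf w/2}d\mathbf w$ in the entries of $P$. The integral is a constant times $(\det P)^{-1/2}$ times a solid angle. In dimension at most three, solid angles reduce to plane angles by the spherical excess formula. This proves the claim.

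For even $\nu$ and $d\le3$, apply the claim to $\ell(\gamma)=H(\gamma\mathbf l/\sqrt\nu;\nu,\Sigma)$ and use (3). For odd $\nu$ and $d\le4$, apply it to (5) and use (4). ∎

## 4 CONSEQUENCES FOR EXISTING METHODS

**Example 4.1 (Minimax Tilting).** The estimator of Botev and L'Ecuyer (2015) computes a Cholesky factor, solves a saddle-point problem involving $\Phi$, and draws truncated normals, which can be done by inversion. It is therefore a classical program with bounded $\tau$.

It remains one if we reorder the variables, use a gamma proposal of fixed shape for the radial variable, re-solve the saddle-point problem after each coordinate, or use a fixed number of randomly shifted lattice points. For $\nu=10$, the value in their experiments, Theorem 3.1 shows that all these variants fail to have VRE in almost every direction once $d\ge4$. The normal estimator of Botev (2017) is also a classical program, so the two distributions are separated within one model of computation.

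**Example 4.2 (Acceptance-Rejection).** Suppose a rejection sampler accepts with probability $\ell/B$, where a deterministic classical program computes the envelope constant $B$ in a bounded number of steps. The minimax sampler is of this kind. Apply (6) with $\widehat\ell=B$. If $d>d^*(\nu)$, then in almost every direction the acceptance probability stays bounded away from one as $\gamma\uparrow\infty$. For the same reason, a lower bound on $\ell$ computed in this way is asymptotically exact on at most a null set of directions.

**Example 4.3 (Integrating Blocks Exactly).** A normal or student distribution function in dimension $j$, with fixed scale matrix and degrees of freedom, is an analytic function of $j$ limits. For irrational $\nu$ and $d\ge3$, Theorem 3.2 shows that exact routines of this kind for all $j\le d-2$, with arguments in compact boxes, still do not give VRE at bounded cost outside a null set of directions.

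## 5 CONCLUDING REMARKS

For programs built from classical functions, formula (2) settles when VRE at bounded cost is possible in regime (1). The obstruction is that the leading constant of a student tail is assembled from student probabilities of dimension $d-1$. The integration problem therefore does not disappear in the limit.

The lower bounds are qualitative. They give each program a positive limiting error, but no numerical value for it. They also concern fixed $\nu$, and say nothing about regimes in which $\nu$ grows with $\gamma$. For an individual rational $\nu$ and nonclassical libraries, we have not determined the least number of arguments needed.

## APPENDIX A: FROM DEFINABLE FUNCTIONS TO SUPERPOSITIONS

Fix a library $\mathscr F$. The *superpositions* form the smallest class of $C^\infty$ germs that contains the germs of polynomials, of $\exp$, and of the library functions on their open domains, and that is closed under four operations:

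- composition;
- partial differentiation;
- solving a nonsingular implicit equation;
- dividing by $y_i-a_i$ a germ at $a$ that vanishes on the hyperplane $y_i=a_i$.

By induction, every superposition is tame and has a representative all of whose germs are superpositions. We use three published results.

**(F1)** A $C^\infty$ germ definable in a polynomially bounded o-minimal structure is zero if its Taylor series is zero (Miller 1995).

**(F2)** Suppose a class of smooth germs contains the polynomials, has the closure and representative properties above, and contains no nonzero germ with zero Taylor series. Expand the real field by the restrictions to compact boxes of functions whose germs lie in the class. This structure is o-minimal, polynomially bounded, and *model complete*, meaning that each definable set is a projection of a set defined without quantifiers (Rolin, Speissegger, and Wilkie 2003; see also Rolin, Sanz, and Schäfke 2007).

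**(F3)** A structure with these three properties that defines $\exp$ on $[0,1]$ remains model complete and o-minimal when the unrestricted $\exp$ is added (van den Dries and Speissegger 2000, Theorem B).

The next lemma follows the method of Jones and Wilkie (2008).

**Lemma A.1.** *An $\mathscr F$-definable function $h$ on a nonempty open subset of $\mathbb R^m$ has a germ, at some point, that is a superposition.*

*Proof.* By (F1)–(F3), the graph of $h$ has an existential definition in terms of restricted superpositions and $\exp$. Introduce variables for subterms, turn inequalities into equations using further variables, and take sums of squares. The graph becomes a finite union of projections of sets $\{f=0\}$, where $f$ is defined on an open subset of some $\mathbb R^n$ and all its germs are superpositions. Definable selection gives one such $f$ and a $C^1$ map $P(x)=(x,h(x),z(x))$, on an open set, with $f\circ P=0$.

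Choose a smaller nonempty open set $W$ and superpositions $f_1,\dots,f_r$ that vanish on $P(W)$ and have independent gradients there. Take $r$ maximal over all such choices. Shrinking $W$, assume that one $r\times r$ minor of their Jacobian does not vanish. Cramer's rule gives vector fields $Z_1,\dots,Z_{n-r}$, with superpositions as coefficients, that frame the manifold $M=\{f_1=\dots=f_r=0\}$ near $P(W)$.

If a superposition $\varphi$ vanishes on $P(W)$, maximality forces $\nabla\varphi$ into the span of the $\nabla f_i$ at every point of $P(W)$. Hence each $Z_j\varphi$ also vanishes there. Iterating from $\varphi=f$, we find that $f|_M$ has zero Taylor series at $P(x_0)$, for any $x_0\in W$. By (F1), $f$ vanishes on $M$ near this point.

Since $M$ contains $P(W)$, its projection to $x$ is a submersion at $P(x_0)$. Freeze $n-r-m$ suitable coordinates and solve for the others. This gives a local section of the projection whose components are superpositions. As $f$ vanishes on the section, its component in position $m+1$ is $h$. ∎

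Let $\mathcal O$ be the ring of tame smooth germs at $x_0$. It is a domain by (F1), so it lies in some field $K$. A *call* is a pair $(f,u)$, where $f$ is a tame smooth germ and $u$ is a tuple in $\mathcal O$ such that $u(x_0)$ is the base point of $f$. A derivation $D$ of $K$ that vanishes on $\mathbb R$ *respects* the call if
$$D[g(u)]=\sum_i(\partial_ig)(u)\,Du_i$$
for $g=f$ and for every partial derivative $g$ of $f$, of any order.

**Lemma A.2.** *For each call $(f,u)$ of a superposition, there is a finite list of calls of $\exp$ and library functions such that every derivation respecting the list respects $(f,u)$.*

*Proof.* We use induction on the construction of $f$. Polynomials, differentiation and composition follow from the Leibniz and chain rules.

If $\varphi$ is defined implicitly by $f(y,\varphi(y))=0$, use the list for $(f,(u,\varphi(u)))$ and apply $D$ to $f(u,\varphi(u))=0$. This gives the rule for $\varphi$. The derivatives of $\varphi$ are rational expressions in those of $f$, so the rule holds for them too.

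For a quotient $f/(y_i-a_i)$, use the list for $(f,u)$. If $u_i-a_i$ is nonzero in $K$, the quotient rule applies. Otherwise $Du_i=0$, and on $y_i=a_i$ each derivative of the quotient is a constant multiple of a derivative of $f$. ∎

## APPENDIX B: PROOF OF PROPOSITION 3.3

Let $h$ be a supposed formula. By Lemma A.1, we may work at a point $x_0$ where $h$ is a superposition. Lemma A.2 attaches to $(h,x)$ a finite list of calls $(f_j,u_j)$. Any derivation that respects this list and kills $x_1,\dots,x_m$ must kill $h$. We shall construct one that does not.

### B.1 Symmetries

Choose $K\supset\mathcal O$ to be a field with commuting derivations $\partial_1,\dots,\partial_m$ that extend the partial derivatives. By repeatedly adjoining solutions, we may take $K$ *existentially closed*: a finite system of differential polynomial equations and inequations that is solvable in an extension is solvable in $K$. In particular, $K$ and its field of constants $C$ are algebraically closed.

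Put $\mathcal T=\sum_iK\partial_i$. Let $\mathfrak g$ be the Lie algebra over $C$ of derivations of $K$ that vanish on $C(x)$ and commute with every $\partial_i$. Note that $[\mathfrak g,\mathcal T]\subseteq\mathcal T$.

**Lemma B.1.** *Let $L$ be a differential subfield of $K$.*

*(a) A derivation $L\to K$ commuting with the $\partial_i$ extends to such a derivation of $K$.*

*(b) If $y\in K$ is transcendental over $L$, some derivation of $K$ commuting with the $\partial_i$ vanishes on $L$ but not at $y$.*

*Both statements also hold for any other commuting $K$-basis of $\mathcal T$.*

*Proof.* The operator ring $K[\partial]$ is left Noetherian. Let $M_0\subseteq M$ be $K[\partial]$-modules, let $\varphi:M_0\to K$ be a homomorphism, and let $\xi\in M$. Choose generators $P_1,\dots,P_r$ of the left ideal $\{P:P\xi\in M_0\}$. The equations $P_jw=\varphi(P_j\xi)$ have the solution $\xi$ in
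$$\operatorname{Sym}_K(M)\big/\big(\zeta-\varphi(\zeta):\zeta\in M_0\big),$$
which is a polynomial ring over $K$ with commuting derivations. Hence they have a solution in $K$, and it can be taken nonzero if $M_0=0$ and $\xi\ne0$. This extends $\varphi$ to $M_0+K[\partial]\xi$, and Zorn's lemma extends it to $M$.

Kähler differentials form a $K[\partial]$-module under $\partial_i(a\,db)=\partial_ia\,db+a\,d\partial_ib$. Its homomorphisms to $K$ are the derivations commuting with the $\partial_i$. For (a), take $M=\Omega_{K/\mathbb Q}$ and $M_0=K\otimes_L\Omega_{L/\mathbb Q}$. For (b), take $M=\Omega_{K/L}$, $M_0=0$ and $\xi=dy$.

Finally, a differential extension for one commuting basis of $\mathcal T$ is a differential extension for any other, by the same linear change of basis. So existential closure does not depend on the basis. ∎

In particular, an element killed by all of $\mathfrak g$ is algebraic over $C(x)$.

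We also use the fact that derivations commute with field traces, and the following consequence of taking norms.

**(R)** If $y\ne0$ is algebraic over a rational function field $L(t)$, with derivation $d/dt$, and $y'/y\in L(t)$, then all residues of $y'/y$ are rational.

### B.2 The Student System

Write $X=\mathbf W/R$ and $[i]=\{1,\dots,i\}$. For $S\subseteq[m]$, put
$$q_S=1+x_S^\top\Omega_{SS}^{-1}x_S,\qquad H_S=\mathbb P(X_S\ge x_S),\qquad\partial_S=\prod_{i\in S}\partial_i.$$
Let $p_S=\text{const}\cdot q_S^{-(\mu+|S|)/2}$ be the density of $X_S$, with $p_\emptyset=H_\emptyset=1$. These functions are analytic, so their germs lie in $\mathcal O$.

For $i\in S$, the polynomial $q_S$ is a quadratic in $x_i$ with negative discriminant. It is therefore irreducible over the real rational functions of the other variables. It has two distinct roots, and shares neither with any other $q_T$.

Given $X_S=x_S$, the law of $(X_{S^c}-\Omega_{S^cS}\Omega_{SS}^{-1}x_S)/\sqrt{q_S}$ does not depend on $x_S$. Thus $\partial_SH_T$ is zero unless $S\subseteq T$, in which case it is $p_S$ times a function of
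$$z=(x_{S^c}-\Omega_{S^cS}\Omega_{SS}^{-1}x_S)/\sqrt{q_S}.$$
In particular, $\partial_TH_T=\pm p_T$. By the chain rule, each $H_T$ solves
$$\partial_i\partial_Sy=\frac{\partial_ip_S}{p_S}\,\partial_Sy+\sum_{j\notin S}\left(\sqrt{q_S}\,\partial_iz_j\right)\partial_j\partial_Sy,\qquad i\in S\subseteq[m].\tag{7}$$
The coefficients are rational functions of $(x,\mu,\Omega)$.

Let $V$ be the solution space of (7) in $K$, and put $V_T=\operatorname{span}_C\{H_S:S\subseteq T\}$.

**Lemma B.2.** *The $H_T$ form a $C$-basis of $V$, and $V_T$ consists of the solutions killed by all $\partial_j$ with $j\notin T$.*

*Proof.* Given $0\ne y\in V$, take $S$ maximal with $\partial_Sy\neq0$. By (7), $\partial_Sy/p_S$ is constant. Subtracting a multiple of $H_S$ removes $S$ from the downward closed family $\{S':\partial_{S'}y\ne0\}$ and adds nothing to it. Induction gives the spanning statements. Independence holds because the matrix $(\partial_SH_T)$ is triangular with nonzero diagonal. ∎

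It follows that each $D\in\mathfrak g$ preserves every $V_T$. Its matrix is triangular with respect to inclusion, with diagonal entries $\lambda_T(D)=Dp_T/p_T$. Let $\mathfrak h$ be the image of $\mathfrak g$ in $\operatorname{End}_C(V)$.

The next lemma is the source of the parity in (2).

**Lemma B.3.** *Let $S\subset T$, and let $y\in V_T$ have coefficient one on $H_T$. Put $\kappa=\mu+|T|$ and $L=\bigcap_{j\in T\setminus S}\ker\partial_j$. Then $\partial_Sy/p_T$ is transcendental over $L(x)$ in each of these cases:*

*(i) $|T\setminus S|=1$ and $\kappa$ is not an odd integer;*

*(ii) $|T\setminus S|=2$ and $\kappa$ is an odd integer.*

*Proof.* The field $L$ is algebraically closed. If $q$ is a quadratic with distinct roots and $n\ge1$ is an integer, then $q^{-n}$ has nonzero residues, so it has no rational primitive.

(i) Let $T\setminus S=\{j\}$, write $q=q_T$, and let a prime denote $\partial_j$. The element $a=\partial_Sy/p_T$ solves
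$$qa'-\tfrac\kappa2q'a=\pm q.$$
If $a$ were algebraic, its normalized trace would be a solution in $L(x_j)$, so assume $a\in L(x_j)$. For even $\kappa$, this makes $aq^{-\kappa/2}$ a rational primitive of $\pm q^{-\kappa/2}$, which is impossible.

Let $\kappa$ be a noninteger. The equation excludes poles of $a$ away from the roots of $q$. If $a$ has order $n$ at a root, so does the left side, because $n\ne\kappa/2$. Hence $n=1$ at both roots, and $a$ is a polynomial of degree $e\ge2$. Since $e\neq\kappa$, the left side has degree $e+1\ge3$, a contradiction.

(ii) Let $T\setminus S=\{i,j\}$ and $S'=S\cup\{i\}$. For some $c\in C$,
$$\partial_i\partial_Sy=\pm p_{S'}(\Psi+c),\qquad\Psi=\mathbb P(X_j\ge x_j\mid X_{S'}=x_{S'}).\tag{8}$$
Standardize $x_j$ to a variable $t$ with $1+t^2=q_T/q_{S'}$, and put $s=t/\sqrt{1+t^2}\in\mathbb R(x,\sqrt{q_T})$. In terms of $s$, the conditional density is proportional to $(1-s^2)^{(\kappa-3)/2}$. Thus $\Psi$ is a polynomial in $s$, equal to $0$ at $s=1$ and to $1$ at $s=-1$.

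Here $p_T$ is algebraic. If $\partial_Sy$ were algebraic too, a trace would give a $\partial_i$-primitive of the right side of (8) in $L(x_i,x_j,\sqrt{q_T})$. The two signs of the square root embed this field in the Laurent series field $L(x_i)((1/x_j))$, with $s=\pm1+O(1/x_j)$. Both embeddings commute with $\partial_i$. Subtracting the two constant terms gives a primitive of $p_{S'}$ in $L(x_i)$. But $p_{S'}$ is a nonzero multiple of $q_{S'}^{-(\kappa-1)/2}$, which has no rational primitive. ∎

### B.3 Irrational Degrees of Freedom

Let $\mu$ be irrational and let $\mathscr F$ be $k$-ary, with $1\le k<m$. Assume only that the formula $h$ solves (7) and that $\partial_{[m]}h\ne0$.

*Step 1: matrix entries can be separated.* The functionals $\lambda_T$, $T\ne\emptyset$, are independent over $\mathbb Z$. Otherwise a nontrivial product $\prod p_T^{n_T}$ would be killed by $\mathfrak g$, and hence algebraic over $C(x)$. If $n_T\neq0$, its logarithmic derivative has the irrational residue $-n_T(\mu+|T|)/2$ at a root of $q_T$, contrary to (R).

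We can therefore choose $D_0\in\mathfrak g$ for which the numbers $\lambda_S(D_0)-\lambda_T(D_0)$, over ordered pairs $S\ne T$, are distinct and nonzero. Let $v_T\in V_T$ be its eigenvectors, with coefficient one on $H_T$. In this basis, a subspace of $\operatorname{End}_C(V)$ that is stable under $[D_0,\cdot]$ contains the diagonal part of each of its members. It also contains each off-diagonal matrix unit that occurs in one of them.

*Step 2: a chain of matrix units.* Let $M_i$ send $v_{[i]}$ to $v_{[i-1]}$ and all other basis vectors to zero. We claim that $M_i\in\mathfrak h$ for $1\le i\le m$. If not, Step 1 shows that this entry vanishes throughout $\mathfrak h$. Then every $D\in\mathfrak g$ multiplies $\partial_{[i-1]}v_{[i]}$ by $\lambda_{[i]}(D)$, and so kills $\partial_{[i-1]}v_{[i]}/p_{[i]}$. This contradicts Lemma B.3(i).

*Step 3: an ideal for each call.* For a tuple $u$ of at most $k$ elements, define
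$$L_u=\{y\in K:\nabla y\in\operatorname{span}_K\nabla u\},\qquad\mathfrak n_u=\{D\in\mathfrak g:D\text{ agrees on }L_u\text{ with a member of }\mathcal T\}.$$
Every $D\in\mathfrak n_u$ respects every call $(f,u)$, because each $g(u)$ lies in $L_u$ and members of $\mathcal T$ obey the chain rule.

We show that $\mathfrak n_u$ is an ideal. Discarding entries, assume that $u$ has independent gradients. Then $L_u$ is the common kernel of those $Z\in\mathcal T$ with $Zu=0$. Given $E\in\mathfrak g$, subtract a member of $\mathcal T$ to obtain $E'$ with $E'u=0$. For each such $Z$, the bracket $[E',Z]$ lies in $\mathcal T$ and kills $u$. Hence $ZE'y=0$ for $y\in L_u$, so $E'$ preserves $L_u$.

Given $D\in\mathfrak n_u$, subtract a member of $\mathcal T$ to obtain $D'$ that kills $L_u$. Then $[D',E']$ kills $L_u$ and differs from $[D,E]$ by a member of $\mathcal T$. Thus $[D,E]\in\mathfrak n_u$.

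*Step 4: each ideal acts on one link of the chain.* Put $Q_i=q_{[i]}/q_{[i-1]}$. The Jacobian of $(Q_1,\dots,Q_m)$ is triangular and nonsingular over $K$. Since $k<m$, some $Q=Q_i$ lies outside $L_u$.

Complete $(u,Q)$ to $m$ elements with independent gradients. The dual basis of $\mathcal T$ commutes. Let $L\supseteq L_u$ be the kernel of its member $\partial/\partial Q$. The field $L(Q)$ is differential for this basis, and $Q^{-\mu/2}$ is transcendental over it by (R). Lemma B.1 gives a derivation $t'$ that commutes with this basis and kills $L(Q)$, but does not kill $Q^{-\mu/2}$.

Set $t=t'-\sum_a(t'x_a)\partial_a$. It kills $C(x)$. Each bracket $[t,\partial_a]$ lies in $\mathcal T$ and kills $x$, so it is zero. Therefore $t\in\mathfrak n_u$. The subtracted vector field agrees with $t'$ on $C(x)$ and so kills $Q$. It follows that $t(Q^{-\mu/2})\ne0$.

The ratio $p_{[i]}/p_{[i-1]}$ is $Q^{-\mu/2}$ times an algebraic function, so $\lambda_{[i]}(t)\neq\lambda_{[i-1]}(t)$. Apply Step 1 to the image of $\mathfrak n_u$, and rescale. We obtain $t_u\in\mathfrak n_u$ that acts diagonally on $V$ and satisfies $[t_u,M_i]=M_i$.

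*Step 5: the contradiction.* Choose $e_i\in\mathfrak g$ acting as $M_i$. For each call $(f_j,u_j)$ in turn, take the index $i$ from Step 4 and replace $e_i$ by $[t_{u_j},e_i]$. The action on $V$ does not change. At the end, each ideal $\mathfrak n_{u_j}$ contains at least one of $e_1,\dots,e_m$. Hence
$$D=[\cdots[[e_1,e_2],e_3],\dots,e_m]$$
lies in all these ideals and respects every call, so $Dh=0$.

However, $D$ sends $v_{[m]}$ to $v_\emptyset=1$ and kills the other basis vectors. Since $\partial_{[m]}h\neq0$, the coefficient of $v_{[m]}$ in $h$ is nonzero. Thus $Dh\ne0$, a contradiction.

*Conclusion of part (b).* Consider those $\mu>0$ for which some $G(\eta,\cdot)$ is a $C^{m+1}$ solution of (7), for some $\Omega$, on an open box where $\partial_{[m]}G\neq0$. This set is $\mathscr F$-definable, and we have shown that it contains no irrational number. By o-minimality it is finite. This proves part (b), and also part (a) for irrational $\mu$.

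### B.4 Rational Degrees of Freedom

Now let $\mu$ be rational, let $\mathscr F$ be classical, and let $h=H_{[m]}$, with $(m,\mu)$ as in part (a). All $p_T$ are algebraic, so $\mathfrak h$ is strictly triangular. We show that some commutator does not kill $h$, and then correct it so that it respects the calls.

*Step 1: a distinguished line.* Put $S=[m-2]$ if $\mu+m$ is an odd integer, and $S=[m-1]$ otherwise. The hypotheses of part (a) leave two possibilities:
$$\mu+|S|\text{ is a noninteger and }|S|\ge1,\qquad\text{or}\qquad\mu+|S|\text{ is odd and }|S|\ge2.\tag{9}$$

Let $P_0=C(x)(p_T:T\ne S)$. This algebraic extension of $C(x)$ is unramified at a root of $q_S$, whereas $p_S$ has noninteger order there by (9). Thus $p_S\notin P_0$.

Let $P$ be generated over $C(x)$ by all the $\partial_{T'}H_T$. These form a fundamental matrix for (7), and $P$ has constant field $C$. So $P/P_0$ is a Picard–Vessiot extension, and only elements of $P_0$ are fixed by all its differential automorphisms (van der Put and Singer 2003, Appendix D). Choose such an automorphism $\sigma$ with $\sigma p_S=\zeta p_S$ and $\zeta\neq1$.

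By Lemma B.2, $\sigma$ preserves each $V_T$. Its diagonal entries are $\zeta$ at $S$ and $1$ elsewhere. Hence $V=Cv\oplus V'$, where $v\in V_S$ is the $\zeta$-eigenvector with coefficient one on $H_S$, and $V'$ is the generalized eigenspace for $1$. The space $V'$ contains $H_T$ whenever $T\not\supseteq S$. Let $\pi$ be the projection onto $Cv$ along $V'$.

Each member of $\mathfrak g$ preserves $P$. Its conjugate by $\sigma$ extends to $K$ by Lemma B.1(a), so $\mathfrak h$ is stable under conjugation by $\sigma$. This conjugation has generalized eigenvalue $1$ on the two diagonal blocks and $\zeta^{\pm1}$ on the other two. Therefore
$$D\in\mathfrak h\quad\Longrightarrow\quad D^\flat:=\pi D(1-\pi)+(1-\pi)D\pi\in\mathfrak h.$$

*Step 2: a commutator that does not kill $h$.* Apply Lemma B.3 to $y=h$ and the pair $S\subset[m]$, and then apply Lemma B.1(b). We obtain $D\in\mathfrak g$ with $D\partial_Sh\ne0$ that kills $\bigcap_{j\notin S}\ker\partial_j$. In particular, $Dv=0$.

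No $H_T$ with $T\supsetneq S$ occurs in $Dh$. For $T=[m]$, this follows from strict triangularity. The only other case is $|T|=m-1$ with $\mu+m$ odd. There $\partial_Th$ is algebraic, by the description of $\Psi$ after (8), and so $\partial_TDh=0$. Since $\partial_SDh\neq0$, we conclude that $\pi Dh=av$ with $a\neq0$.

By (9), Lemma B.3 also applies to $y=v$, with $S$ as the larger set. Hence some $E\in\mathfrak g$ has $Ev\ne0$. Strict triangularity gives $Ev\in V'$. As $D^\flat=\pi D$,
$$(1-\pi)[E^\flat,D^\flat]h=a\,Ev\ne0.$$

Write $\mathfrak g^1=\mathfrak g$ and $\mathfrak g^{n+1}=[\mathfrak g,\mathfrak g^n]$. We have shown that $\mathfrak g^2h\neq0$, while $\mathfrak g^{m+1}h=0$ by strict triangularity. Take $n\ge2$ maximal with $\mathfrak g^nh\ne0$, and choose $Z\in\mathfrak g^n$ with $Zh\ne0$.

*Step 3: correcting $Z$.* A call $(f,u)$ with constant $u$ is respected automatically. For any other call on the list, write $f'=rf+s$ with rational functions $r$ and $s$. This covers $f=\exp$. By existential closure, choose $0\neq w\in K$ with $\partial_iw=r(u)(\partial_iu)w$ for all $i$. Define
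$$\alpha(D)=\frac{Dw}{w}-r(u)Du,\qquad\beta(D)=\frac{D[f(u)]-f'(u)Du}{w}.$$
Both functionals vanish on $\mathcal T$. For $D\in\mathfrak g$, direct differentiation shows that $\alpha(D)$ and $\beta(D)$ lie in $C$. Every derivative of $f$ is a rational expression in $f$ and its argument, so $D$ respects the call as soon as $\beta(D)=0$.

Given $D,E\in\mathfrak g$, subtract members of $\mathcal T$ so that both kill $u$. The modified $D$ sends $w$ to $\alpha(D)w$ and $f(u)$ to $\beta(D)w$, and likewise for $E$. Their bracket differs from $[D,E]$ by a member of $\mathcal T$. Consequently,
$$\alpha([D,E])=0,\qquad\beta([D,E])=\alpha(D)\beta(E)-\alpha(E)\beta(D).\tag{10}$$

Treat the calls in turn, writing $\alpha_j,\beta_j$ for their functionals. If $\alpha_j$ vanishes on $\mathfrak g$, then $\beta_j(Z)=0$ by (10), since $Z\in\mathfrak g^2$. Otherwise choose $D\in\mathfrak g$ with $\alpha_j(D)=1$, and replace $Z$ by $Z-[D,Z]$.

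By (10), this replacement multiplies each $\beta_{j'}(Z)$ by $1-\alpha_{j'}(D)$. It therefore makes $\beta_j(Z)$ zero and preserves the earlier zeros. It keeps $Z$ in $\mathfrak g^n$, and it does not change $Zh$, because $[D,Z]\in\mathfrak g^{n+1}$.

The final $Z$ kills $x$, respects every call, and satisfies $Zh\ne0$. This contradiction completes the proof of Proposition 3.3. ∎
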